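# Gaussian functional covariates and conditional copulas: minimax rates under polynomial eigenvalue decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how accurately a conditional copula can be estimated when the covariate is a curve and the conditional margins are unknown. The covariate is Gaussian in a Hilbert space, with covariance eigenvalues of order $j^{-a}$. The margins have bounded densities, and their quantiles are $s$-Hölder in the covariate. The copula is $\beta$-Hölder in the covariate and has smoothness $r\in[1,2]$ in its arguments. Put $\delta_n(s)=(\log n)^{-(as+\min(s,1))/2}$. For $s,\beta\le2$ we prove that the minimax absolute error at a fixed argument, averaged over the covariate, is of exact order $\delta_n(\beta)+\delta_n(s)^r$. Under the simplifying assumption it is $\delta_n(s)^r$. For higher smoothness our bounds match up to a factor $\log\log n$. One estimator attains the upper bounds without knowing the smoothness or the covariance operator. These rates are faster, by powers of $\log n$, than those suggested by the small ball probability. For $\beta\le1$ and $s\le2$ we also find the minimax rate at almost every given curve.

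**AMS subject classifications:** Primary 62G05, 62H20; secondary 62C20, 62R10.

**Keywords and phrases:** Conditional copula, functional covariates, Hermite polynomials, minimax rate, simplifying assumption, small ball probability.

## 1. Introduction

Let $(\mathcal X_i,Y_{1i},Y_{2i})$, $i=1,\dots,n$, be independent copies of $(\mathcal X,Y_1,Y_2)$. The responses are real, and the covariate lies in a separable Hilbert space $\mathcal E$. Write $H_\chi$ for the distribution function of $(Y_1,Y_2)$ given $\mathcal X=\chi$. When its margins $F_{1\chi},F_{2\chi}$ are continuous, the conditional copula $C_\chi$ is determined by
$$H_\chi(y_1,y_2)=C_\chi\big(F_{1\chi}(y_1),F_{2\chi}(y_2)\big).$$

Gijbels, Omelka and Veraverbeke (2012) [7] introduced estimators of $C_\chi$ for a functional covariate. In their application, $\mathcal X$ is the spectrum of a piece of meat and the responses are its fat and protein content. Their basic estimator is
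$$C^w_\chi(u)=H^w_\chi\big((F^w_{1\chi})^{-1}(u_1),(F^w_{2\chi})^{-1}(u_2)\big),\qquad H^w_\chi(y)=\sum_{i=1}^nw_i(\chi)\,\mathbb I\{Y_{1i}\le y_1,Y_{2i}\le y_2\},\tag{1}$$
where the $w_i$ are kernel weights and $F^w_{j\chi}$ are the margins of $H^w_\chi$. They proved weak convergence at a rate governed by the small ball probability $\varphi_\chi(h)=P(\|\mathcal X-\chi\|<h)$.

Their discussion raises three questions. Is the slow rate dictated by $\varphi_\chi$ unavoidable? Can the effect of the covariate on the margins be removed, so that one does as well as a benchmark that knows the margins? How much can be gained by choosing the distance function?

We answer these questions for Gaussian covariates with eigenvalues of order $j^{-a}$. The distance from a typical curve to the sample is then of order
$$h_n=(\log n)^{-(a-1)/2}.$$
It turns out that unknown Lipschitz margins act at the much finer scale $h_n/\log n$. A smooth copula is affected only by the square of this scale, and no estimator can reduce that effect. The sample therefore carries more information than its distance to the target curve suggests.

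As an illustration, take Brownian motion in $L_2[0,1]$ ($a=2$), Lipschitz margins ($s=1$) and a smooth copula ($r=2$). Under the assumptions of Section 2.1, the errors averaged over the covariate compare as follows. The middle column bounds the risk plus the standard error factor of (1), for any nonnegative weights computed from the covariates.

| Copula | Lipschitz bias bound $h_n$ | Lower bound for (1) | Minimax rate |
|---|---|---|---|
| Lipschitz in $\chi$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ | $(\log n)^{-3/2}$ |
| constant in $\chi$ | $(\log n)^{-1/2}$ | $(\log n)^{-2}$ | $(\log n)^{-3}$ |

The second row is the *simplifying assumption*. For finite-dimensional covariates, estimation under this assumption was studied by Gijbels et al. (2015) [8] and Portier and Segers (2018) [15]. Escanciano and Gazzei (2026) [6] treat the debiasing of functionals of conditional distributions. The minimax cost of a rough nuisance function has been studied in several finite-dimensional problems; see Wang et al. (2008) [17], Kennedy et al. (2024) [10] and Aronow and Lopatto (2026) [3]. We borrow from this literature the idea of a random nuisance function that looks like noise.

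For functional covariates, Mas (2012) [13] and Chagny and Roche (2014) [4] proved lower bounds of small ball type for regression and for conditional distribution functions. The integrated risk in [4] is analysed under a comparability assumption on shifted and centred small ball probabilities. This assumption fails for the Gaussian laws considered here; see Dereich and Lifshits (2005) [5].

Hermite approximation of Lipschitz maps under Gaussian measures was studied by Adcock et al. (2024) [1], and the case $s=1$ of our Lemma 1 rests on the same identity. Kovachki et al. (2024) [11] and Adcock et al. (2025) [2] give complexity and risk bounds for learning such maps. To our knowledge those bounds do not match for polynomially decaying eigenvalues, and no minimax rate was known for a conditional copula with a functional covariate.

Section 2 contains the estimator and the main results. Section 3 concerns estimators of type (1), and Section 4 association measures. Limitations are discussed in Section 5. All proofs are in the Appendix.

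## 2. Gaussian functional covariate

### 2.1. Notations and regularity conditions

Write $s=k+\theta$, with $k\ge0$ an integer and $0<\theta\le1$. The Hölder ball $\mathcal H(s,L)$ consists of the $k$ times Fréchet differentiable functions $f:\mathcal E\to\mathbb R$ such that
$$\|D^if(x)\|\le L\quad(0\le i\le k),\qquad \|D^kf(x)-D^kf(x')\|\le L\|x-x'\|^\theta .$$
Derivatives carry the operator norm of multilinear forms.

Fix $u=(u_1,u_2)\in(0,1)^2$, $a>1$, $s>0$, $\beta\in(0,\infty]$, $r\in[1,2]$ and $L\ge2$.

- **(G)** The law $\gamma$ of $\mathcal X$ is Gaussian, with mean $\mu$ and covariance operator $\Gamma$. The ordered eigenvalues of $\Gamma$ satisfy $K^{-1}j^{-a}\le\lambda_j\le Kj^{-a}$.
- **(R1)** For $j=1,2$, every $F_{j\chi}$ has a density bounded by $L$, and $\chi\mapsto F_{j\chi}^{-1}(u_j)$ belongs to $\mathcal H(s,L)$.
- **(R2)** For every $v\in[0,1]^2$, the map $\chi\mapsto C_\chi(v)$ belongs to $\mathcal H(\beta,L)$. By convention, $\beta=\infty$ means that $C_\chi$ does not depend on $\chi$.
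- **(R3)** For every $\chi$ there is $D_\chi\in\mathbb R^2$ such that
$$|C_\chi(v)-C_\chi(u)-D_\chi^\top(v-u)|\le L|v-u|^r\qquad\text{for all }v\in[0,1]^2 .$$

Condition (G) is the case of exponentially small ball probabilities discussed in [7], with $-\log\varphi_\mu(h)\asymp h^{-2/(a-1)}$. Condition (R1) covers, for example, location models with a Hölder regression function and a bounded error density. Every copula satisfies (R3) with $r=1$. Uniformly bounded second derivatives near $u$ give $r=2$.

Let $\mathcal M$ be the set of laws with covariate distribution $\gamma$ that satisfy (R1)–(R3). We consider the minimax risks
$$R_n=\inf_{\hat C}\sup_{\mathcal M}E\int|\hat C_\chi(u)-C_\chi(u)|\,d\gamma(\chi),\qquad R_n(\chi)=\inf_{\hat C}\sup_{\mathcal M}E|\hat C_\chi(u)-C_\chi(u)|.$$
Define
$$\delta_n(s)=(\log n)^{-(as+\min(s,1))/2},\qquad \delta^-_n(s)=\begin{cases}\delta_n(s),&s\le2,\\ \delta_n(s)/\sqrt{\log\log n},&s>2,\end{cases}$$
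and set $\delta_n(\infty)=\delta_n^-(\infty)=h_n^\infty=0$.

The symbols $\lesssim$ and $\asymp$ refer to all large $n$. Their constants depend on $(a,K,s,\beta,r,L)$. In lower bounds they may also depend on $u$, and in statements about a given curve on $\chi$.

### 2.2. The estimator

Split the sample into three parts of size $\lfloor n/3\rfloor$. Put $m=\frac14\log n$ and $\varepsilon=n^{-1/20}$.

*Step 1 – A space of polynomials.* From the first part compute the empirical mean $\hat\mu$ and the eigenpairs $(\hat\lambda_j,\hat e_j)$ of the empirical covariance $\hat\Gamma$. Keep the $J$ eigenvalues that are at least $\vartheta=\exp(-\sqrt{\log n})$, and put $z_j(x)=\langle x-\hat\mu,\hat e_j\rangle$. Define $t>0$, the vector $b$ and the set $\mathcal A$ by
$$\sum_{j\le J}\log(1+t\hat\lambda_j)=m,\qquad b_j=\log\Big(1+\frac1{t\hat\lambda_j}\Big),\qquad \mathcal A=\{\alpha\in\mathbb N_0^J:\ b^\top\alpha\le m\}.$$
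Then
$$|\mathcal A|\le\sum_{\alpha}e^{m-b^\top\alpha}=e^m\prod_{j\le J}(1+t\hat\lambda_j)=\sqrt n.\tag{2}$$
Let $V$ consist of the polynomials $\sum_{\alpha\in\mathcal A}p_\alpha z(x)^\alpha$ with rational coefficients. If $J=0$, these are the rational constants. Write $[p]=\max(0,\min(p,1))$ and $\operatorname{sgn}0=1$, and put
$$\mathcal P=\{[p]:p\in V\},\qquad\mathcal S=\{\operatorname{sgn}p:p\in V\},\qquad\mathcal T=\{\sigma c:\sigma\in\mathcal S,\ c\in\mathcal P\}.$$

*Step 2 – The margins.* Consider finite sums $q=\sum_k\theta_kg_k$ with $g_k\in\mathcal T$, and write $|q|_*=\sum_k|\theta_k|$. Let $\rho_j(y)=y(u_j-\mathbb I\{y<0\})$. Among the sums with $|q|_*\le\varepsilon^{-2}$, let $\hat q_j$ minimise
$$\mathbb P^{(2)}\rho_j\big(Y_j-q(\mathcal X)\big)+\varepsilon|q|_*,$$
where $\mathbb P^{(k)}$ denotes the average over the $k$th part of the sample.

*Step 3 – The copula.* Put $Z=\mathbb I\{Y_1\le\hat q_1(\mathcal X),Y_2\le\hat q_2(\mathcal X)\}$. Let $\hat c\in\mathcal P$ minimise
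$$\sup_{\sigma\in\mathcal S}\big|\mathbb P^{(3)}\,\sigma(\mathcal X)\big(Z-c(\mathcal X)\big)\big|,$$
and set $\hat C_\chi(u)=\hat c(\chi)$.

Both minimisations are carried out up to an additive error $\varepsilon^2$. They can be restricted to countable sets, so measurable choices exist.

Step 3 is a minimum distance estimator in the sense of Yatracos (1985) [19]. Step 2 makes the marginal errors nearly orthogonal to all of $\mathcal T$, so that their first-order effect is invisible in Step 3. This device is related to undersmoothing (Newey and Robins, 2018 [14]) and to multicalibration (Hébert-Johnson et al., 2018 [9]). No derivative of the copula has to be estimated.

### 2.3. Results for the average error

**Theorem 1.** *Let $\gamma$ be any Gaussian law with $\lambda_j\le Kj^{-a}$, and assume (R1)–(R3). The estimator of Section 2.2, which does not depend on $\gamma,a,K,s,\beta,r$ or $L$, satisfies*
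$$E\int|\hat C_\chi(u)-C_\chi(u)|\,d\gamma(\chi)\lesssim\delta_n(\beta)+\delta_n(s)^r,$$
*uniformly over these laws and over $u$.*

**Theorem 2.** *Under (G), $R_n\gtrsim\delta_n^-(\beta)+\delta_n^-(s)^r$. In particular, for $s\le2$ and $\beta\in(0,2]\cup\{\infty\}$,*
$$R_n\asymp\delta_n(\beta)+\delta_n(s)^r.$$

**Remark 1.** The lower bound holds even when $\gamma$ and one of the two margins are known. For $r=2$, the copulas in its proof have derivatives of every order bounded uniformly in $n$. Further smoothness of the copula in its arguments therefore does not reduce the cost $\delta_n(s)^2$ when $s\le2$.

### 2.4. Results at a given curve

**Theorem 3.** *Assume (G) and $\beta\in(0,1]\cup\{\infty\}$. For $\gamma$-almost every $\chi$,*
$$h_n^\beta+\delta_n^-(s)^r\lesssim R_n(\chi)\lesssim h_n^\beta+\delta_n(s)^r .$$

Thus the small ball radius governs the variation of the copula at a prescribed curve, but not the cost of the margins. There is no conflict with Theorem 1, because the least favourable law in Theorem 3 depends on $\chi$.

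**Corollary 1.** *Assume (G) and $s\le2$.*

1. *For $\beta\le2$, the risk $R_n$ has the same order as with known margins if and only if*
$$r\,(as+\min(s,1))\ge a\beta+\min(\beta,1).$$
2. *For $\beta\le1$ and almost every $\chi$, the risk $R_n(\chi)$ has the same order as with known margins if and only if*
$$r\,(as+\min(s,1))\ge(a-1)\beta .$$

For Brownian motion with $r=2$ and $\beta=1$, the two thresholds are $s\ge1/2$ and $s\ge1/6$.

## 3. Results for estimators of type (1)

Let the weights $w_i(\chi)$ be nonnegative, sum to one, and depend measurably on $(\chi,\mathcal X_1,\dots,\mathcal X_n)$ only. This allows Nadaraya–Watson and nearest neighbour weights with any semi-metric and any bandwidth computed from the covariates. Put
$$v_n=E\int\Big(\sum_iw_i(\chi)^2\Big)^{1/2}d\gamma(\chi).$$
The integrand is the order of the standard error in the limit theorems of [7].

**Theorem 4.** *Under (G), every such system of weights satisfies*
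$$v_n+\sup_{\mathcal M}E\int|C^w_\chi(u)-C_\chi(u)|\,d\gamma(\chi)\gtrsim\begin{cases}(\log n)^{-a/2},&\beta<\infty,\\(\log n)^{-ar/2},&\beta=\infty.\end{cases}$$
*The first bound also holds when (1) is computed from the true values $F_{j\mathcal X_i}(Y_{ji})$.*

For $s,\beta\ge1$ both bounds are of larger order than the rate in Theorem 1. No choice of distance function closes this gap. When $\beta<\infty$, knowledge of the margins does not close it either.

## 4. Conditional association measures

The conditional Kendall's tau and Spearman's rho are
$$\tau(\chi)=4\int C_\chi\,dC_\chi-1,\qquad\rho(\chi)=12\int C_\chi(v)\,dv-3.$$

**Corollary 2.** *Assume (G), $s\le2$ and $\beta\in(0,2]\cup\{\infty\}$. Consider the laws that satisfy (R1)–(R3) at every $u\in(0,1)^2$, with $r=2$. Over this class, the minimax risk in $L_1(\gamma)$ for each of $\tau(\cdot)$ and $\rho(\cdot)$ is of order $\delta_n(\beta)+\delta_n(s)^2$.*

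## 5. Further discussion

The results concern Gaussian covariates and Hilbert norms, whereas [7] allows general separable Banach spaces. We do not know whether the scale $h_n/\log n$ is the right one for other norms.

For smoothness above two, a factor of at most $\log\log n$ separates our bounds. The sharp lower bound uses a dimension-free extension theorem for functions with Lipschitz gradient, and we have no substitute for higher derivatives. The risk at a given curve for $1<\beta<\infty$ is not determined here. Theorem 4 does not cover the two-stage estimator of [7]. Finally, the estimator of Section 2.2 serves to establish the rates, and we make no claim about its computation or its behaviour in small samples.

## Appendix A: Upper bounds

Below, $\|\cdot\|_p$ is the norm of $L_p(\gamma)$. We call a quantity *negligible* if it is smaller than every negative power of $\log n$. We use the dimension-free bound
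$$d_{TV}\big(N(\xi,S),N(0,I)\big)\lesssim|\xi|+\|S-I\|_{HS},\tag{A1}$$
which follows from Pinsker's inequality.

### Approximation of Hölder functions

**Lemma 1.** *Let $\gamma$ be Gaussian with $\lambda_j\le Kj^{-a}$. There is an event of probability $1-O(n^{-1/2})$, determined by the first part of the sample, on which the following holds for each fixed $s>0$. For every $A\ge1$ and every $f\in\mathcal H(s,A)$ with values in $[0,1]$,*
$$\inf_{c\in\mathcal P}\|f-c\|_2\lesssim A\,\delta_n(s).$$

*Proof. Step 1 – Reduction to $\mathbb R^J$.* We have $E\|\hat\mu-\mu\|^2+E\|\hat\Gamma-\Gamma\|_{HS}^2\lesssim1/n$. Take the event on which both norms are at most $n^{-1/4}$. On it, $\hat\lambda_j\le\lambda_j+n^{-1/4}$. Since $\hat\lambda_j\ge\vartheta$ for $j\le J$, this gives
$$\hat\lambda_j\le2Kj^{-a}\qquad(j\le J).\tag{A2}$$

Let $Q$ project onto the orthogonal complement of $\hat e_1,\dots,\hat e_J$. The operator $Q\Gamma Q$ has norm at most $2\vartheta$, and its $j$th eigenvalue is at most $\lambda_j$. Hence
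$$\int\|Q(x-\hat\mu)\|^2d\gamma(x)\le\sum_j\min(\lambda_j,2\vartheta)+n^{-1/2}\lesssim\vartheta^{1-1/a},$$
which is negligible. Put $f_0(z)=f(\hat\mu+\sum_jz_j\hat e_j)$. Then $\|f-f_0\circ z\|_2$ is at most $A$ times a negligible quantity.

By (A1), the law of $z(\mathcal X)$ is within $O(n^{-1/4}/\vartheta)$ in total variation of $\nu=\bigotimes_{j\le J}N(0,\hat\lambda_j)$. Both $f_0$ and $[p]$ take values in $[0,1]$, and $|f_0-[p]|\le|f_0-p|$. It therefore suffices to approximate $f_0$ in $L_2(\nu)$. This is trivial if $J=0$.

Let $\mathsf h_\alpha$ be the orthonormal Hermite polynomials of $\nu$, and let $f_\alpha$ be the coefficients of $f_0$. The set $\mathcal A$ is closed under decreasing a coordinate. So $V$ is dense in the span of $\{\mathsf h_\alpha:\alpha\in\mathcal A\}$, and we must bound
$$\Delta^2=\sum_{b^\top\alpha>m}f_\alpha^2.$$

*Step 2 – The weights.* Put $\omega_j=t\hat\lambda_jb_j$ and $\Omega=\sum_j\omega_j$. The functions $\log(1+x)$ and $x\log(1+1/x)$ are increasing. Using (A2) and comparing sums with integrals, we obtain
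$$m\lesssim t^{1/a},\qquad\Omega\lesssim t^{1/a}.\tag{A3}$$
In particular $t\ge1$ for large $n$, and then $\max_jb_j\le\log(1+1/\vartheta)=o(m)$. With $1_j$ the $j$th unit multi-index,
$$\partial_j\mathsf h_\alpha=(\alpha_j/\hat\lambda_j)^{1/2}\,\mathsf h_{\alpha-1_j},\qquad 1/\hat\lambda_j\ge\omega_j/\hat\lambda_j=tb_j.\tag{A4}$$

*Step 3 – The case $s\le1$.* If $g$ is $B$-Lipschitz, then (A4) gives
$$B^2\ge\int|\nabla g|^2d\nu=\sum_\alpha g_\alpha^2\sum_j\frac{\alpha_j}{\hat\lambda_j}\ge tm\sum_{b^\top\alpha>m}g_\alpha^2 .$$
Put $d=(tm)^{-1/2}$ and $g(z)=\inf_y\{f_0(y)+Ad^{s-1}|z-y|\}$. This function is $Ad^{s-1}$-Lipschitz, and $|g-f_0|\le Ad^s$. Hence $\Delta\le2Ad^s\lesssim Am^{-(a+1)s/2}$ by (A3).

*Step 4 – The case $s=k+\theta>1$.* Let $U(z)$ be the array with entries
$$(\omega_{j_2}\cdots\omega_{j_k})^{1/2}\,\partial_{j_1}\cdots\partial_{j_k}f_0(z).$$
The index $j_1$ carries no weight. Summing first over $j_1$, and using the Hölder condition in operator norm, we get
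$$|U(z)-U(z')|^2\le A^2\Omega^{k-1}|z-z'|^{2\theta}.$$

Let $\zeta,\zeta'$ be jointly Gaussian, each with law $\nu$, with independent pairs of coordinates and $\operatorname{corr}(\zeta_j,\zeta_j')=e^{-b_j/m}$. Then $E|\zeta-\zeta'|^2\le2\Omega/(tm)$. By Jensen's inequality,
$$E|U(\zeta)-U(\zeta')|^2\le A^2\Omega^{k-1}\big(2\Omega/(tm)\big)^\theta.\tag{A5}$$

On the other hand, Mehler's formula gives, for every $g\in L_2(\nu)$,
$$E\big(g(\zeta)-g(\zeta')\big)^2=2\sum_\alpha g_\alpha^2\big(1-e^{-b^\top\alpha/m}\big).$$
Apply this to each entry of $U$, and fix $\alpha$ with $b^\top\alpha>m$. Since $\max_jb_j=o(m)$, every multi-index $\alpha'$ reached from $\alpha$ by at most $k$ differentiations has $b^\top\alpha'\ge m/2$. By (A4), each of the $k$ summations over a differentiation index contributes a factor of at least $t\,b^\top\alpha'\ge tm/2$. Thus
$$E|U(\zeta)-U(\zeta')|^2\ge2(1-e^{-1/2})(tm/2)^k\Delta^2.$$
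Together with (A5) and (A3), this yields
$$\Delta^2\lesssim A^2\,\Omega^{s-1}(tm)^{-s}\lesssim A^2\,t^{(s-1)/a-s}m^{-s}\lesssim A^2m^{-(as+1)}.$$
The last inequality holds because the exponent of $t$ is negative and $t\gtrsim m^a$. ∎

### A.1. Proof of Theorem 1

The loss is at most one, so events of negligible probability may be discarded. Condition on the first part of the sample, in the event of Lemma 1.

*Step 1 – Empirical process bounds.* By (2), $\mathcal P$ and $\mathcal S$ are monotone transforms of a subset of a vector space of dimension at most $\sqrt n$. They are therefore VC-subgraph classes of index $O(\sqrt n)$. Their uniform $L_2$ entropy at level $x\le1$ is $O(\sqrt n\log(e/x))$; see Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 of van der Vaart and Wellner (1996) [16].

The same entropy bound holds for the products forming $\mathcal T$, and for $\mathcal S$ multiplied by a fixed function bounded by one. By Dudley's entropy bound, the Rademacher averages of all these classes are $O(n^{-1/4})=O(\varepsilon^5)$.

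*Step 2 – The margins.* Put $q_j^*(x)=F_{jx}^{-1}(u_j)$ and $\eta_j(x)=F_{jx}(\hat q_j(x))-u_j$. We show that, outside an event of probability $O(\varepsilon)$,
$$\|\eta_j\|_2\lesssim\delta_n(s),\qquad\sup_{g\in\mathcal T}\Big|\int g\,\eta_j\,d\gamma\Big|\lesssim\varepsilon.\tag{A6}$$

The loss $\rho_j(Y_j-q)-\rho_j(Y_j)$ is $1$-Lipschitz in $q$ and vanishes at $q=0$. Up to a constant, its expectation is
$$\mathcal Q(q)=\int\!\!\int_{q^*_j(x)}^{q(x)}\big(F_{jx}(y)-u_j\big)\,dy\,d\gamma(x)\ge0.$$
Passing to an absolutely convex hull does not increase the Rademacher average of absolute values. So, by symmetrisation and contraction, the expected uniform deviation of this loss over $|q|_*\le\varepsilon^{-2}$ is $O(\varepsilon^3)$. With probability $1-O(\varepsilon)$ the deviation is at most $\varepsilon^2$, and then
$$\mathcal Q(\hat q_j)+\varepsilon|\hat q_j|_*\le\mathcal Q(q)+\varepsilon|q|_*+3\varepsilon^2\qquad\text{whenever }|q|_*\le\varepsilon^{-2}.\tag{A7}$$

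Taking $q=0$ shows that $|\hat q_j|_*\lesssim1/\varepsilon$. Hence $q=\hat q_j\pm\varepsilon g$ is admissible for every $g\in\mathcal T$. The density bound gives
$$\mathcal Q(\hat q_j\pm\varepsilon g)\le\mathcal Q(\hat q_j)\pm\varepsilon\int g\,\eta_j\,d\gamma+L\varepsilon^2/2.$$
Inserting this in (A7) proves the second part of (A6).

Since $F_{jx}$ is nondecreasing and $L$-Lipschitz, we also have
$$\mathcal Q(\hat q_j)\ge\frac{\|\eta_j\|_2^2}{2L},\qquad\mathcal Q(q)\le\frac L2\|q-q_j^*\|_2^2 .$$
Apply Lemma 1 to $(q_j^*+L)/(2L)$. It gives $q=2Lc-L$, with $c\in\mathcal P$, such that $|q|_*\le3L$ and $\|q-q_j^*\|_2\lesssim\delta_n(s)$. With this $q$, (A7) proves the first part of (A6).

*Step 3 – The effect of the margins.* Condition also on the second part of the sample. Put $\eta=(\eta_1,\eta_2)$ and
$$c^*(x)=C_x(u),\qquad \bar c(x)=E[Z\mid\mathcal X=x]=C_x(u+\eta(x)).$$
Define the seminorm $\|g\|_{\mathcal S}=\sup_{\sigma\in\mathcal S}|\int\sigma g\,d\gamma|$, which is at most $\|g\|_1$.

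Let $\delta=\delta_n(s)$. Let $d_j(x)$ be the difference quotient of $C_x$ at $u$ in the $j$th coordinate, with step $\delta$ if $u_j\le1/2$ and step $-\delta$ otherwise. By (R3), it is within $L\delta^{r-1}$ of the $j$th coordinate of $D_x$. Therefore
$$|\bar c-c^*-d_1\eta_1-d_2\eta_2|\lesssim|\eta|^r+\delta^{r-1}|\eta|.$$
By (A6) and $r\le2$, the right-hand side has integral $O(\delta^r)$.

The function $d_j$ takes values in $[0,1]$, because $C_x$ is a copula. It belongs to $\mathcal H(\beta,2L/\delta)$, or is constant if $\beta=\infty$. By Lemma 1 there is $\tilde d_j\in\mathcal P$ with $\|d_j-\tilde d_j\|_2\lesssim\delta_n(\beta)/\delta+\varepsilon$. For $\sigma\in\mathcal S$ we have $\sigma\tilde d_j\in\mathcal T$, so (A6) gives
$$\Big|\int\sigma d_j\eta_j\,d\gamma\Big|\le\Big|\int\sigma\tilde d_j\eta_j\,d\gamma\Big|+\|d_j-\tilde d_j\|_2\|\eta_j\|_2\lesssim\varepsilon+\delta_n(\beta).$$
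We conclude that
$$\|\bar c-c^*\|_{\mathcal S}\lesssim\delta_n(\beta)+\delta_n(s)^r.\tag{A8}$$

*Step 4 – Conclusion.* Choose $c^\circ\in\mathcal P$ with $\|c^\circ-c^*\|_1\lesssim\delta_n(\beta)+\varepsilon$. For $p,p'\in V$ we have
$$\big|[p]-[p']\big|=\operatorname{sgn}(p-p')\,\big([p]-[p']\big).$$
Hence $\|\hat c-c^\circ\|_1=\|\hat c-c^\circ\|_{\mathcal S}$.

Let $\Delta_n$ be the supremum, over $\sigma\in\mathcal S$ and $c\in\mathcal P$, of the deviation of $\mathbb P^{(3)}\sigma(Z-c)$ from its expectation. Step 1 gives $E\Delta_n\lesssim n^{-1/4}$. By the definition of $\hat c$,
$$\|\hat c-\bar c\|_{\mathcal S}\le\|c^\circ-\bar c\|_{\mathcal S}+2\Delta_n+\varepsilon^2.$$
The triangle inequality now gives
$$\|\hat c-c^*\|_1\le3\|c^\circ-c^*\|_1+2\|\bar c-c^*\|_{\mathcal S}+2\Delta_n+\varepsilon^2,$$
and (A8) completes the proof. ∎

### A.2. Proof of the upper bound in Theorem 3

Let $e_j$ be the eigenvectors of $\Gamma$, and put $\xi_j(x)=\langle x-\mu,e_j\rangle/\sqrt{\lambda_j}$. For almost every $\chi$, the vector $\chi-\mu$ lies in the closed span of the $e_j$, and $\sum_{j\le k}\xi_j(\chi)^2\le K_\chi k$ for all $k$ and some finite $K_\chi$.

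For $t\ge1$ put $\kappa_j=t\lambda_j/(1+t\lambda_j)$. This sequence is nonincreasing, so summation by parts gives
$$\sum_j\kappa_j\big(1+\xi_j(\chi)^2\big)\lesssim\sum_j\kappa_j\lesssim t^{1/a}.$$

Retain each observation independently with probability $\exp(-t\|\mathcal X_i-\chi\|^2/2)$. The unconditional probability of retention is
$$\prod_j(1+t\lambda_j)^{-1/2}\exp\Big(-\frac12\sum_j\kappa_j\xi_j(\chi)^2\Big)=\exp\big(-O(t^{1/a})\big).$$
It is at least $n^{-1/2}$ for $t=(c_0\log n)^a$ with $c_0$ small. Except on an event of negligible probability, more than $N=\lfloor\sqrt n/2\rfloor$ observations are retained.

The retained observations are independent and have the original conditional laws $H_x$. Their covariates are Gaussian, with eigenvalues $\lambda_j/(1+t\lambda_j)\le Kj^{-a}$. A retained covariate $\mathcal X^*$ satisfies
$$E\|\mathcal X^*-\chi\|^2=\sum_j\Big(\frac{\lambda_j}{1+t\lambda_j}+\frac{\lambda_j\xi_j(\chi)^2}{(1+t\lambda_j)^2}\Big)\lesssim t^{1/a-1}\asymp h_n^2.$$

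Compute the estimator of Theorem 1 from the first $N$ retained observations, and evaluate it at the next retained covariate $\mathcal X^*$. By Theorem 1 and (R2), its expected distance from $C_\chi(u)$ is of order at most $\delta_N(\beta)+\delta_N(s)^r+h_n^\beta$. Since $\log N\asymp\log n$ and $\delta_n(\beta)\le h_n^\beta$, this is the required bound. Averaging over the auxiliary randomisation does not increase the risk. ∎

## Appendix B: Lower bounds

We use the following extension theorem of Wells (1973) [18] and Le Gruyer (2009) [12]. Let $g$ and $g'$ be a real-valued and a vector-valued function on a subset of a Hilbert space. Suppose that, on this subset,
$$|g(y)-g(z)-\langle g'(z),y-z\rangle|\le B|y-z|^2,\qquad|g'(y)-g'(z)|\le B|y-z|.$$
Then $g$ extends to a differentiable function on the whole space whose gradient extends $g'$ and is $5B$-Lipschitz.

### A smooth function that looks like noise

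**Lemma 2.** *Assume (G) and let $s>0$. There are a random function $W\in\mathcal H(s,1)$ and a symmetric random variable $w$, both bounded by a deterministic $o(1)$, with the following properties.*

1. *$E|w|\gtrsim\delta_n^-(s)$.*
2. *Let $\mathcal X_0,\dots,\mathcal X_n$ be independent with law $\gamma$, and independent of $W$. Then $(\mathcal X_i,W(\mathcal X_i))_{i=0}^n$ is within $O(1/n)$ in total variation of $(\mathcal X_i,w^{(i)})_{i=0}^n$. Here the $w^{(i)}$ are independent copies of $w$, independent of the covariates.*

*Proof. Step 1 – A Gaussian field.* Put $M=\lceil6\log n\rceil$, $\ell=\sqrt{\lambda_M}/e$ and
$$\Phi(x)=\ell^{-1}\big(\langle x-\mu,e_j\rangle\big)_{j\le M}\in\mathbb R^M.$$
The density of $\Phi(\mathcal X)$ is at most $(2\pi e^2)^{-M/2}$. A ball of radius $\sqrt M$ has volume at most $(2\pi e)^{M/2}$. Hence
$$\sup_zP\big(|\Phi(\mathcal X)-z|\le\sqrt M\big)\le e^{-M/2}\le n^{-3}.\tag{B1}$$

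Let $G$ be the smooth centred Gaussian field on $\mathbb R^M$ with covariance $\exp(-|z-z'|^2/2)$. By (B1), with probability $1-O(1/n)$ all the points $\Phi(\mathcal X_i)$ are more than $\sqrt M$ apart. The correlations between the values $G(\Phi(\mathcal X_i))$ are then at most $n^{-3}$. By (A1), these values can be replaced by independent standard normal variables, independent of the covariates, at a cost $O(1/n)$ in total variation.

*Step 2 – Its derivatives.* The spectral measure of $G$ is the law of $\omega\sim N(0,I_M)$. Hence the process $D^kG(z)[v_1,\dots,v_k]$ has the same variances and the same $L_2$ increments as
$$e^{i\langle\omega,z\rangle}\prod_{l\le k}\langle\omega,v_l\rangle.$$
For $|v_l|\le1$, its variance is therefore bounded, and its $L_2$ increments are $O(|z-z'|+\sum_l|v_l-v_l'|)$. The constants depend on $k$ only.

Dudley's entropy bound and Gaussian concentration now give, for each $k_0$, a constant $K_0\ge1$ such that
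$$P\Big(\max_{k\le k_0}\ \sup_{|y-z|\le R}\|D^kG(y)\|>K_0\sqrt{M\log(eR)}\Big)\le e^{-M}\qquad(z\in\mathbb R^M,\ R\ge1).\tag{B2}$$

*Step 3 – The case $s\le2$.* Put $g=G/\sqrt M$. Call $z$ *good* if $g$, $\nabla g$ and $\nabla^2g$ are bounded by $K_0$ on the unit ball around $z$. By (B2) with $R=1$, all the points $\Phi(\mathcal X_i)$ are good with probability $1-O(1/n)$.

Prescribe the value $g(z)$ and the gradient $\nabla g(z)$ at every good point. Prescribe value and gradient zero at every point whose distance from the good set is at least one. These data satisfy the conditions of the extension theorem with $B=3K_0$. For two good points at distance at most one, this follows from the Hessian bound. For two points at distance at least one, it follows from the bounds on values and gradients. For two points with zero data it is trivial.

Let $\tilde g$ be the extension. Every point is within distance one of a point with prescribed data. So $\tilde g$, $\nabla\tilde g$ and the Lipschitz constant of $\nabla\tilde g$ are bounded by absolute constants.

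Let $T_B$ denote truncation to $[-B,B]$. For a small constant $c_0$, define
$$W=\begin{cases}c_0(\ell/\sqrt M)^s\,T_1\big(\sqrt M\,\tilde g\circ\Phi\big),&s\le1,\\ c_0\,\ell^s\,\tilde g\circ\Phi,&1<s\le2.\end{cases}$$
In the first case, with $d=\ell/\sqrt M$, the function $W$ is bounded by $c_0d^s$ and has Lipschitz constant $O(c_0d^{s-1})$. In the second case, $\nabla W$ is $O(c_0\ell^{s-1})$ and has Lipschitz constant $O(c_0\ell^{s-2})$. In both cases $W\in\mathcal H(s,1)$ for small $c_0$, and $\sup|W|=o(1)$.

At good points $\tilde g=g$. By Step 1, property 2 therefore holds with
$$w=c_0(\ell/\sqrt M)^s\,T_1(\mathsf N)\qquad\text{or}\qquad w=c_0\,\ell^s\,T_{K_0}(\mathsf N/\sqrt M),$$
respectively, where $\mathsf N$ is standard normal. Property 1 follows from $\ell\asymp(\log n)^{-a/2}$. The lower bounds use only the event that all sample points are good, so the extension need not be chosen measurably.

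*Step 4 – The case $s>2$.* Put $R=M^a$. By the Gaussian tail bound for $\|\mathcal X-\mu\|$, all $|\Phi(\mathcal X_i)|$ are at most $R$ with probability $1-O(1/n)$. Let $\psi$ be smooth, equal to one on $[0,1]$ and zero on $[4,\infty)$. Put
$$\tilde g(z)=G(z)\,\psi(|z|^2/R^2)\big/\sqrt{M\log M}.$$
By (B2), outside an event of probability $e^{-M}$, the function $\tilde g$ and its derivatives up to order $\lceil s\rceil$ are bounded by a constant $K_1\ge1$. On the exceptional event, set $\tilde g=0$. Then $W=c_0\ell^s\tilde g\circ\Phi$ and $w=c_0\ell^sT_{K_1}(\mathsf N/\sqrt{M\log M})$ have the required properties. ∎

### B.1. Proof of Theorem 2 and of the lower bound in Theorem 3

We may assume that estimators take values in $[0,1]$. The average error is the expected error at an independent covariate $\mathcal X_0$. For $j=1,2$, fix a smooth $\phi_j:[0,1]\to[0,1]$ with compact support in $(0,1)$, equal to one near $u_j$.

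*The cost of the margins.* Put $B(y)=|y-u_1|^r\phi_1(y)$ and
$$C^1(v)=v_1v_2+\kappa B(v_1)\phi_2(v_2).$$
This is a copula for small $\kappa>0$. Take $W$ and $w$ from Lemma 2. Let $P_W$ have the constant copula $C^1$, a uniform second margin, and first margin
$$F_{1x}(y)=y+W(x)\phi_1(y),\qquad0\le y\le1.\tag{B3}$$
For large $n$ this is a distribution function with density at most $2$. Its $u_1$-quantile is $u_1-W(x)$, so (R1) holds.

Replace $W(x)$ by $w$ in the joint conditional distribution function, and average over $w$. Since $Ew=0$, the result is
$$C^0(y)=y_1y_2+\kappa\bar B(y_1)\phi_2(y_2),\qquad\bar B(y)=E\,B\big(y+w\phi_1(y)\big).$$
It has uniform margins, so it is a copula. Let $P_0$ have $H_x=C^0$ for all $x$.

The functions $B$ and $\bar B$ are Lipschitz, and for $r>1$ their derivatives are $(r-1)$-Hölder, uniformly in $n$. The product copula satisfies (R3) with constant one. For small $\kappa$, both $P_0$ and $P_W$ therefore belong to $\mathcal M$, whatever $\beta$ is. Moreover,
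$$C^0(u)-C^1(u)=\kappa E|w|^r\gtrsim\delta^-_n(s)^r.$$

By Lemma 2, the law of the data and $\mathcal X_0$ under the mixture of the $P_W$ is within $O(1/n)$ of their law under $P_0$. So the two risks of any estimator sum to at least $C^0(u)-C^1(u)-O(1/n)$. Both $R_n$ and $R_n(\chi)$ are thus $\gtrsim\delta^-_n(s)^r$.

*The cost of the copula, on average.* Let $\beta<\infty$, and take $W$ from Lemma 2 with smoothness $\beta$. Use uniform margins and
$$C_x(v)=v_1v_2+W(x)\phi_1(v_1)\phi_2(v_2).\tag{B4}$$
These laws belong to $\mathcal M$ for large $n$. Up to $O(1/n)$ in total variation, $W(\mathcal X_0)$ is a copy of $w$ that is independent of the data and of $\mathcal X_0$. Since $w$ is symmetric,
$$R_n\ge E|w|-O(1/n)\gtrsim\delta_n^-(\beta).$$

*The cost of the copula, at a given curve.* Let $\beta\le1$ and $h=\ell\sqrt M\asymp h_n$. In (B4), compare $W=0$ with $W(x)=(h^\beta-\|x-\chi\|^\beta)_+$. By (B1), the ball of radius $h$ around $\chi$ contains an observation with probability at most $n^{-2}$. The two laws of the data are therefore within $n^{-2}$ in total variation, while the two values of $C_\chi(u)$ differ by $h^\beta$. Hence $R_n(\chi)\gtrsim h_n^\beta$. ∎

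### B.2. Proof of Theorem 4

Condition on $\mathcal X_0,\dots,\mathcal X_n$, and write $w_i=w_i(\mathcal X_0)$. Let $\bar H=\sum_iw_iH_{\mathcal X_i}$, and let $\bar C$ be its copula. Put $\Delta=\sup|H^w_{\mathcal X_0}-\bar H|$.

Symmetrisation and the entropy bound for quadrants show that $\Delta$ has conditional expectation $O((\sum_iw_i^2)^{1/2})$. At the two empirical quantiles in (1), the continuous margins of $\bar H$ are within $\Delta$ of $u_1$ and $u_2$. Thus $|C^w_{\mathcal X_0}(u)-\bar C(u)|\le3\Delta$. It suffices to bound $E|\bar C(u)-C_{\mathcal X_0}(u)|$ from below, and we may assume $v_n\le1/4$.

Now let $M=\lceil150\log n\rceil$ and $\xi_{ij}=\xi_j(\mathcal X_i)$. With probability tending to one,
$$\max_{i\le n,\,j\le M}\sqrt{\lambda_M}\,|\xi_{ij}|\le1,\qquad\sum_{j\le M}\operatorname{sgn}(\xi_{ij})(\xi_{ij}-\xi_{kj})\ge\frac M2\quad\text{for all }i\ne k.\tag{B5}$$
The first statement holds because $\lambda_M\log n\to0$. Each sum in the second is distributed as $\sum_j(|\mathsf N_j|-\mathsf N_j')$, with independent standard normal variables. Its mean is $M\sqrt{2/\pi}$, and by Gaussian concentration it is below $M/2$ with probability at most $n^{-3}$.

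Let $\psi$ be smooth and compactly supported, with $\psi(y)=y$ on $[-1,1]$. For $j\le M$ put $W_j(x)=c_0\psi(\sqrt{\lambda_M}\,\xi_j(x))$. For small $c_0$, the laws (B3) and (B4) with $W=W_j$ belong to $\mathcal M$. Write $\bar W_j=\sum_iw_iW_j(\mathcal X_i)$, and set $w_0=0$. On the event (B5),
$$\frac1M\sum_{j\le M}|W_j(\mathcal X_i)-\bar W_j|\ge\frac{c_0}2\sqrt{\lambda_M}\,(1-w_i),\qquad0\le i\le n.\tag{B6}$$

If $\beta<\infty$, use (B4). The margins are uniform, so knowing them does not change (1), and
$$|\bar C(u)-C_{\mathcal X_0}(u)|=|\bar W_j-W_j(\mathcal X_0)|.$$
By (B6) with $i=0$, the expectation is $\gtrsim\sqrt{\lambda_M}$ for some $j$.

If $\beta=\infty$, use (B3) with the copula $C^1$. The first margin of $\bar H$ has $u_1$-quantile $u_1-\bar W_j$, and so
$$\bar C(u)-C^1(u)=\kappa\sum_iw_i|W_j(\mathcal X_i)-\bar W_j|^r.$$
By Jensen's inequality and (B6), the average of this quantity over $j$ is $\gtrsim\lambda_M^{r/2}(1-\sum_iw_i^2)^r$. Since $v_n\le1/4$, we have $\sum_iw_i^2\le1/4$ with probability at least $1/2$. The expectation is therefore $\gtrsim\lambda_M^{r/2}$ for some $j$. ∎

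## Appendix C: Proofs of the corollaries

### C.1. Proof of Corollary 1

With known margins, one can transform the responses to uniform variables, and then (R1) holds for every $s$. Taking $s$ large in Theorems 1 and 3 gives the upper bounds $\delta_n(\beta)$ and $h_n^\beta$. The matching lower bounds in Section B.1 use only uniform margins. It remains to compare these two rates with $\delta_n(s)^r$. ∎

### C.2. Proof of Corollary 2

*Upper bounds.* Theorem 1 is uniform in $u$, so its bound can be integrated over $u$. This proves the claim for $\rho$.

Applying (R3) with $r=2$ to the four corners of a small square shows that $C_\chi$ has a density bounded by $4L$. For two such copulas, the identity $\int C\,dC'=\int C'\,dC$ gives
$$\Big|\int C\,dC-\int C'\,dC'\Big|=\Big|\int(C-C')\,d(C+C')\Big|\le8L\int|C-C'|\,dv.$$
Replace $\hat C_\chi$ by a copula with density at most $4L$ that is closest to it in $L_1([0,1]^2)$, up to $1/n$. The error in $L_1$ is at most doubled, apart from this $1/n$. The claim for $\tau$ follows.

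*Lower bounds.* The copula $v_1v_2+\theta\phi_1(v_1)\phi_2(v_2)$ has $\tau=8\theta I$ and $\rho=12\theta I$, where $I=\int\phi_1\int\phi_2>0$. The laws (B4) therefore give the term $\delta_n(\beta)$, as in Section B.1.

For the other term, take the product copula and the two margins $F_{jx}(y)=y+\kappa W(x)\phi_j(y)$. Their quantiles are smooth functions of $\kappa W(x)$, uniformly in the level. So (R1) holds at every $u$ for small $\kappa$. Averaging over $w$ gives the copula above with $\theta=\kappa^2Ew^2\gtrsim\delta_n(s)^2$. The two-point argument of Section B.1 completes the proof. ∎
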